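# Statistical mechanics of transfer learning at the critical width: a product law and an exact theory of fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained Bayesian network is commonly expected to lose its ability to transfer once its width $N$ exceeds the source and target sample sizes $P_s,P_t$. We show that the relevant comparison is between the product $P_sP_t$ and the number $Nd$ of first-layer weights. Consider Gaussian target inputs, a bounded odd Lipschitz activation, and $P_s\ge\max(P_t,d)$. If $P_sP_t\ll Nd$, fine-tuning gives asymptotically the same predictor as untrained hidden layers, whatever the source inputs. This holds for one hidden layer, and at any fixed depth when $P_s=O(N)$. For one hidden erf layer, an explicit pair of tasks shows that the threshold is sharp, including in the few-shot regime. We then solve the Franz–Parisi model of transfer exactly for one hidden erf layer and Gaussian multi-index tasks, at $P_s\asymp P_t\asymp\sqrt{Nd}$ with $d^{1+\delta}\le N\le d^{2-\delta}$. Although $P_s/N$ and $P_t/N$ vanish, transfer has an effect of order one, carried by order $\sqrt{N/d}$ specialized neurons. The solution exhibits transfer between orthogonal tasks, negative transfer, and a fine-tuning strength that beats both freezing and training from scratch.

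## 1 Introduction

Transfer learning (TL) reuses the hidden layers of a network trained on a *source* task to learn a *target* task for which data are scarce. A theory of this practice should say how wide the network can be before pre-training stops mattering. It should also say what the target inherits when pre-training does matter.

Ingrosso, Pacelli, Rotondo and Gerace [1] cast these questions as a Franz–Parisi problem [2]. A sample of the source posterior is quenched, and the target weights are tied to it by an elastic coupling $\gamma$. Using replicas and kernel renormalization [3, 4], they found that transfer is mediated by a renormalized source–target kernel when $P_s\asymp P_t\asymp N$. They concluded that it fades when $N\gg P_s,P_t$. For non-linear networks their calculation rests on a Gaussian approximation.

Related theories treat continual learning [5], mean-field scaling [6], linear and diagonal networks [7, 8], and numerically pre-trained features [9]. For a single task with a matched teacher, Gaussian equivalence has been proved at proportional sizes [10]. Beyond that setting, neurons can specialize. Baglioni et al. [11] predict the condensation of finitely many neurons at proportional width. Rubin, Davidovich and Ringel [12] predict by a scaling argument, and observe numerically, that order $\sqrt{N/d}$ neurons specialize in a wide erf network. These last three works do not treat transfer.

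In this manuscript we identify the critical width

$$N_c\asymp P_sP_t/d.$$

The mechanism is a count of entropy. Aligning one neuron with a prescribed direction costs order $d$ nats, so $P_s$ examples can pay for $P_s/d$ neurons. These neurons raise a kernel eigenvalue by $P_s/(Nd)$, and the target needs $Nd/P_s$ examples to use it.

Theorem 1 makes the obstruction rigorous for Gaussian target inputs, at any fixed depth. Theorem 2 shows that it is sharp for one hidden erf layer. Theorem 3 computes the free energy and the predictor of that network on multi-index tasks, for every $\gamma$, when $P_s\asymp P_t\asymp\sqrt{Nd}$ and $d^{1+\delta}\le N\le d^{2-\delta}$. The proofs use neither replicas nor a Gaussian ansatz.

## 2 Franz–Parisi formalism and the critical width

The network has $L$ hidden layers of width $N$:

$$x^0=x\in\mathbb R^d,\qquad x^l=\sigma(W_lx^{l-1}),\qquad \phi_W(x)=x^L/\sqrt N .$$

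Its output is $v\cdot\phi_W(x)$. The activation is odd and Lipschitz, with $|\sigma|\le1$. Under the prior, $v$ is standard Gaussian, and the entries of $W_l$ are independent centered Gaussians with variance equal to the inverse fan-in. For a training set of size $P$ and a fixed temperature $T=1/\beta>0$, put

$$Z(W)=\mathbb E_v\exp\Big(-\frac\beta2\sum_{i=1}^P(y_i-v\cdot\phi_W(x_i))^2\Big).$$

The source weights $W^0$ are drawn from the prior reweighted by the source $Z(W)$. Given $W^0$, the target prior of [1], with hidden-layer precision $\lambda$ and coupling $\gamma$, is

$$W=aW^0+bW',\qquad a=\frac{\gamma}{\lambda+\gamma},\qquad b^2=\frac1{\lambda+\gamma},\tag{1}$$

where $W'$ is a fresh prior sample. Training from scratch is $\gamma=0$, and frozen features are $\gamma=\infty$. We write $\bar s^2=a^2+b^2$.

The target posterior reweights (1) by the target $Z(W)$. Its normalization is $\mathcal Z=\mathbb E[Z(W)\mid W^0]$, which is the partition function of [1] divided by its value at $\beta=0$. The predictor is $\bar f_W=\bar v\cdot\phi_W$, where $W$ is a posterior sample and $\bar v$ is the mean readout given $W$. Unless stated otherwise, probabilities refer jointly to the data, $W^0$ and $W$.

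### 2.1 No transfer above the critical width

**Theorem 1.** *Fix $L,\beta,a,b$. Let the target examples be i.i.d., with $x\sim\mathcal N(0,I_d)$ and $\mathbb Ey^2=O(1)$. Let $W^0$ be independent of them, with relative entropy at most $\Gamma$ with respect to the prior, where $\Gamma\ge P_t+d$. Suppose that*

$$\varepsilon^2:=\frac{\Gamma P_t}{Nd}\Big(1+\frac\Gamma N\Big)^{L-1}\to0 .$$

*Then $W$ can be coupled with untrained weights $W^\circ$, independent of the target data and distributed as $\bar s$ times a prior sample, so that*

$$\mathbb E_x|\bar f_W(x)-\bar f_{W^\circ}(x)|=O_{\mathbb P}(\sqrt\varepsilon).$$

*For the source posterior of any fixed dataset with $|y_s|^2=O(P_s)$, one can take $\Gamma=O(P_s+P_t+d)$.*

Suppose that $P_s\ge\max(P_t,d)$, and that either $L=1$ or $P_s=O(N)$. The hypothesis then reduces to $P_sP_t\ll Nd$. No relation between the two tasks is assumed, so they may even coincide.

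### 2.2 Sharpness of the threshold

Let $H_j$ denote the normalized Hermite polynomials.

**Theorem 2.** *Let $L=1$ and $\sigma=\operatorname{erf}$. Let the target be $y=H_3(x_1)$ with $x\sim\mathcal N(0,I_d)$, so that the zero predictor has squared test error $1$. Assume $P_t\to\infty$, $P_t\le N$ and $P_t=o(\min(d^3,\sqrt{Nd}))$.*

*(a) If $P_sP_t/(Nd)\to0$, the test error is at least $1-o_{\mathbb P}(1)$. This holds for every source dataset with $|y_s|^2=O(P_s)$, every $\gamma$, and all fixed temperatures.*

*(b) If $P_sP_t/(Nd)\to\infty$ and $\log P_s\le d$, there is a source dataset with labels $\pm1$ and inputs of norm at most $3$ that has the following property. For every fixed $\beta_s$, with probability tending to one over $W^0$, frozen features have expected test error at most $(1+\beta_t)^2(1-c)+o(1)$. Here $c>0$ is an absolute constant.*

By (a), training from scratch learns nothing in this range. By (b), transfer gives a gain of order one once $\beta_t$ is a small constant. The range includes $P_t$ growing arbitrarily slowly. In that case the required source size is close to the number of parameters.

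### 2.3 Free energy at the critical width

Take $L=1$ and $\sigma=\operatorname{erf}$. For fixed $\delta>0$, let $d\to\infty$ with

$$d^{1+\delta}\le N\le d^{2-\delta},\qquad n=\sqrt{Nd},\qquad m=\sqrt{N/d},\qquad P_{s,t}/n\to\alpha_{s,t}\in(0,\infty).\tag{2}$$

The two datasets are independent and consist of i.i.d. examples with $x\sim\mathcal N(0,I_d)$. Each task's label is a fixed, polynomially bounded function of $z=(x_1,\dots,x_r)$ and an independent Gaussian noise variable, with $r$ fixed. By rotation invariance, this covers any fixed pair of such multi-index tasks.

Brackets $\langle\cdot,\cdot\rangle$ and norms of functions refer to $L^2$ of a fresh example. Let $\mathcal H$ be the space of square-integrable functions of $z$ and the noise that satisfy $\mathbb E[hz]=0$. Write $y^\perp$ for the projection of $y$ on $\mathcal H$.

The *state* of a neuron $w$ is $\theta=(u,s)$, where $u\in\mathbb R^r$ collects its first $r$ coordinates and $s$ is the norm of the others. A typical prior neuron has state $\theta_*=(0,1)$. The feature associated with a state is

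$$\psi_\theta(z)=\mathbb E[\sigma(w\cdot x)\mid z]=\operatorname{erf}\big(u\cdot z/\sqrt{1+2s^2}\big).$$

A *move* $\omega=(\zeta,p,q)\in\mathbb R^r\times\mathbb R\times(0,\infty)$ changes a state, at a cost $I$, according to

$$\theta\circ\omega=\Big(au+b\zeta,\ \sqrt{(as+bp)^2+b^2q^2}\Big),\qquad I(\omega)=\tfrac12\big(|\zeta|^2+p^2+q^2-1-\log q^2\big).$$

For $h\in\mathcal H$, the best net gain available to a neuron is

$$\Lambda_h(\theta)=\max_\omega\Big[\tfrac12\langle h,\psi_{\theta\circ\omega}\rangle^2-I(\omega)\Big]\ge0 .$$

With $\xi$ standard Gaussian, put $\mu=\mathbb E\sigma'(\bar s\xi)$, $\chi(t)=\sigma(t)-\mu t$, $\kappa=\mathbb E\chi(\bar s\xi)^2$ and $\tau=T+\kappa$. For a finite measure $M$ on states, define

$$F(M)=\max_{h\in\mathcal H:\ \Lambda_h(\theta_*)=0}\Big[\langle h,y\rangle-\frac{\tau}{2\alpha}\|h\|^2-\int\Lambda_h\,dM\Big].\tag{3}$$

The objective is continuous and strongly concave, and the feasible set is closed and convex. Hence there is a unique maximizer $h_M$. We set $f_M=y-\tau h_M/\alpha$.

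The source stage is the case $(a,b)=(0,1)$, $M=0$, with the source labels, load and temperature. Call its solution $h_s,f_s$. In this case the least cost of reaching $\theta$ is $I_0(\theta)=\frac12(|u|^2+s^2-1-\log s^2)$. Define the contact set

$$\mathcal C=\{\theta\ne\theta_*:\langle h_s,\psi_\theta\rangle^2=2I_0(\theta)\}.$$

**Theorem 3.** *Under these assumptions, the following hold.*

*(a) There is a unique finite measure $M_s$ on $\mathcal C$, symmetric under $u\mapsto-u$, such that*

$$f_s-\int\langle h_s,\psi_\theta\rangle\,\psi_\theta\,dM_s(\theta)\quad\text{is linear in }z.\tag{4}$$

*The source states satisfy $m^{-1}\sum_k\delta_{\theta^0_k}\to M_s$ in probability, against bounded continuous functions that vanish near $\theta_*$.*

*(b) Fix $\gamma\in[0,\infty]$ and $\lambda>0$, and use the target parameters in (3). Then, in probability,*

$$-\frac1n\log\mathcal Z\to\frac{\alpha_t}2\log\frac\tau T+F(M_s),\qquad \|\bar f_W-f_{M_s}\|\to0 .$$

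*The free energy also converges in mean. The limiting squared test error is $\|\tau h_{M_s}/\alpha_t\|^2$.*

The last two ingredients of (3) describe two populations of neurons. The integral accounts for inherited neurons, which are limited in number and can be moved at cost $I$. The constraint accounts for unspecialized neurons, whose supply is effectively unlimited. The source affects the target only through $M_s$.

## 3 TL on solvable tasks

### 3.1 Fine-tuning and source–target similarity

Take $\lambda=1$. Both ends of the range of $\gamma$ are explicit.

At $\gamma=0$, the maximizer is the projection of $\alpha y^\perp/\tau$ on

$$\mathcal K=\{h\in\mathcal H:\langle h,\psi_\theta\rangle^2\le2I_0(\theta)\ \text{for all }\theta\}.$$

This is the dual of a weighted total-variation problem, of the kind studied for convex neural networks [13]. The error equals that of the best linear predictor for

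$$\alpha\le\alpha_c(y):=\tau\inf_{\theta}\frac{\sqrt{2I_0(\theta)}}{|\langle y^\perp,\psi_\theta\rangle|},$$

and is strictly smaller beyond this load. The infimum is over states with a non-zero denominator.

At $\gamma=\infty$ the constraint is empty, and the error is

$$\Big\|\Big(1+\frac{\alpha_t}\tau K_s\Big)^{-1}y^\perp\Big\|^2,\qquad K_s=\int\psi_\theta^\perp\otimes\psi_\theta^\perp\,dM_s.\tag{5}$$

**Corollary 4.** *In the setting of Theorem 3 with $\lambda=1$, the limiting test errors have the following properties.*

*(a) If $\alpha_s\le\alpha_c(y_s)$, then $M_s=0$, and pre-training has no effect at any $\gamma$.*

*(b) Let $y_s=H_3(z_1)$ and $y_t=H_5(z_1)$, with $\alpha_s>\alpha_c(y_s)$ and $\alpha_t\le\alpha_c(y_t)$. Freezing strictly beats training from scratch, although the tasks are orthogonal.*

*(c) Let $y_s=H_3(z_1)$ and $y_t=H_3(z_2)$, with $\alpha_t>\alpha_c(y_t)$. Freezing is strictly worse than training from scratch.*

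*(d) Let $y_s=AH_3(z_1)$ and $y_t=\epsilon H_3(z_1)+H_3(z_2)$. For suitable $A,\epsilon,\alpha_s,\alpha_t$, some $\gamma\in(0,\infty)$ strictly beats both $\gamma=0$ and $\gamma=\infty$.*

Negative transfer and an interior optimum were observed in [1] at proportional width. Here they are proved at the critical width.

### 3.2 TL at critical width versus proportional and infinite width

At fixed data, Theorem 1 confirms that transfer vanishes as $N\to\infty$. The criterion $N\gg P_s,P_t$ is nevertheless insufficient. In (2), both $P_s/N$ and $P_t/N$ vanish polynomially, yet Corollary 4(b) gives a gain of order one. The proportional limit $P_s\asymp P_t\asymp N\asymp d$ is one point of the critical surface $P_sP_t\asymp Nd$.

## 4 Discussion and Conclusions

In the Bayesian model with standard scaling, source and target data trade against each other multiplicatively, at a rate set by the number of first-layer weights. On the part (2) of the critical surface, the transferred object is a measure of specialized neurons, and fine-tuning reduces to a concave optimization.

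Several cases remain open. Sharpness is proved for one hidden layer, with a constructed source and a sufficiently high target temperature. We do not prove it for deep networks. Theorem 3 excludes the proportional point $N\asymp d$, so it neither proves nor refutes the replica action of [1] there. All results concern equilibrium, and we do not bound the time needed to reach it.

# Appendix

## A Setting and notation

Constants $c,C>0$ may change from line to line. Matrix norms are operator norms unless marked $F$. Asymptotic notation for vectors refers to the Euclidean norm.

Let $X$ have rows $x_i$, let $\Phi$ have rows $\phi_W(x_i)$, and put $K=\Phi\Phi^\top$ and $\bar t=(T+K)^{-1}y$. Then $\bar v=\Phi^\top\bar t$ and $\Phi\bar v=y-T\bar t$. Gaussian integration gives

$$Z(W)=\frac{e^{-\frac12y^\top(T+K)^{-1}y}}{\det(1+\beta K)^{1/2}},\qquad y^\top(T+K)^{-1}y=\min_v\big(|v|^2+\beta|y-\Phi v|^2\big).\tag{6}$$

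The minimum is attained at $\bar v$, so $|\bar v|^2\le\beta|y|^2$. Jensen's inequality gives

$$e^{-\beta(|y|^2+P)/2}\le Z(W)\le1.\tag{7}$$

Thus a learning stage multiplies the density of the weights by at most $e^{\beta(|y|^2+P)/2}$. Related entropy budgets are used in [12, 14].

We use Gaussian concentration, the Gaussian Poincaré inequality, Bernstein's inequality, and the standard bounds on singular values of sub-Gaussian matrices [16]. We also use three further results.

- **Transport [15].** A law at relative entropy $D$ from a standard Gaussian can be coupled with it at mean squared distance at most $2D$.
- **Matrix Chernoff [17].** Take independent positive semidefinite $N\times N$ matrices of norm $O(1)$. If their sum has a mean of norm $O(1)$, then the sum has norm $O_{\mathbb P}(\log N)$.
- **Minimax [18].** Consider a real function on a product of two convex sets, the second compact. If it is convex in the first variable, and concave and upper semicontinuous in the second, then $\inf\max=\max\inf$.

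## B Proof of Theorem 1

Write $P=P_t$, $N_0=d$, $N_l=N$ for $l\ge1$, and $\rho^2=1+\Gamma/N$. The last assertion of the theorem follows from (7).

Condition on the target data. By (7) and the chain rule, the law of $W$ has relative entropy at most $\Gamma+\beta(|y|^2+P)/2$ with respect to the law of $W^\circ$. Apply the transport inequality for each dataset. The resulting $W^\circ$ is independent of the data. Writing $\delta$ for differences between the two networks, we have

$$\|\delta W_l\|_F^2=O_{\mathbb P}\big((\Gamma+P)/N_{l-1}\big).\tag{8}$$

Hence both networks satisfy $\|W_1\|=O_{\mathbb P}(\rho\sqrt{N/d})$, and $\|W_l\|=O_{\mathbb P}(\rho)$ for $l\ge2$.

**Case $P\le\varepsilon d$.** Both predictors are odd, with Lipschitz constant $O_{\mathbb P}(\rho^L\sqrt{P/d})$. By Poincaré, their squared $L^2$ norms are $O_{\mathbb P}(P\rho^{2L}/d)$. This is $O_{\mathbb P}(P/d+\varepsilon^2)=O_{\mathbb P}(\varepsilon)$, which suffices.

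**Case $P>\varepsilon d$.** Let $X^l$ be the $N_l\times P$ matrix of training activations. In the network $W^\circ$, the rows of $X^l$ are independent and centered given $X^{l-1}$. Their sub-Gaussian norm is at most $C\|X^{l-1}\|/\sqrt{N_{l-1}}$. By induction,

$$\|X^{l\circ}\|^2/N_l=O_{\mathbb P}\big(\rho^{2l}(P+d)/d\big).$$

Combine this with (8) and the recursion

$$\|\delta X^l\|_F\le C\big(\|\delta W_l\|_F\|X^{(l-1)\circ}\|+\|W_l\|\,\|\delta X^{l-1}\|_F\big).$$

The result is $\|\delta\Phi\|_F^2=O_{\mathbb P}(\varepsilon^2(1+d/P))=O_{\mathbb P}(\varepsilon)$.

For a fresh input, Poincaré gives $\|\mathbb E_x\,x^{l\circ}(x^{l\circ})^\top\|=O_{\mathbb P}(\rho^{2l}N_l/d)$. The same recursion then yields $\mathbb E_x|\delta\phi|^2=O_{\mathbb P}(\varepsilon^2/P)$.

The pair $(\bar v,\bar t)$ solves $v-\Phi^\top t=0$, $\Phi v+Tt=y$. The symmetric part of this linear system is at least $\min(1,T)$, so its inverse is bounded. Therefore

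$$|\delta\bar v|+|\delta\bar t|\le C\|\delta\Phi\|\,|y|=O_{\mathbb P}(\sqrt{\varepsilon P}).$$

Now write $\bar f_W-\bar f_{W^\circ}=\bar v\cdot\delta\phi+\delta\bar v\cdot\phi_{W^\circ}$. The first term has $L^2$ norm $O_{\mathbb P}(\varepsilon)$. The training values of the second term are $-T\delta\bar t-\delta\Phi\,\bar v$, a vector of norm $O_{\mathbb P}(\sqrt{\varepsilon P})$.

Since $W^\circ$ is independent of the inputs and $|\phi_{W^\circ}|\le1$, symmetrization and contraction give

$$\sup_{|v|\le1}\Big(\mathbb E_x|v\cdot\phi_{W^\circ}(x)|-\frac1P\sum_i|v\cdot\phi_{W^\circ}(x_i)|\Big)=O_{\mathbb P}(P^{-1/2}).$$

The second term therefore has $L^1$ norm $O_{\mathbb P}(\sqrt\varepsilon)$. ∎

## C Proof of Theorem 2

Let $u_k$ be the first coordinate of the neuron $w_k$, and put $\vartheta(u)=\min(1,|u|^3)$. For odd $j$, Gaussian integration by parts gives

$$\langle\operatorname{erf}(w\cdot x),H_j(x_1)\rangle=\frac{\operatorname{erf}^{(j)}(0)}{\sqrt{j!}}\,\frac{u^j}{(1+2|w|^2)^{j/2}},\qquad\operatorname{erf}^{(j)}(0)\ne0.\tag{9}$$

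**Part (a).** The coupling (8) holds with $\Gamma=O(P_s)$, and $\vartheta$ is Lipschitz. So $\sum_k\vartheta(u_k)^2=O_{\mathbb P}(N/d^3+(P_s+P_t)/d)$. By (9) and Cauchy–Schwarz,

$$\langle\bar f_W,H_3\rangle^2\le\frac{C|\bar v|^2}N\sum_k\vartheta(u_k)^2=O_{\mathbb P}\Big(\frac{P_t}{d^3}+\frac{(P_s+P_t)P_t}{Nd}\Big)\to0 .$$

The test error is at least $(1-\langle\bar f_W,H_3\rangle)^2$, which proves (a).

**Part (b).** In this proof only, $m$ denotes an integer with $N/P_t\ll m\ll\min(N,P_s/d)$. Then $m\to\infty$, $m\gg N/d^3$, and $\varrho:=\sqrt{N/d}/m\to0$. The source consists of the four inputs

$$e_1,\quad(1+\varrho)e_1,\quad2e_1,\quad(2+\varrho)e_1,$$

with labels $-1,1,1,-1$. Each is repeated at least $\lfloor P_s/4\rfloor$ times.

*The source posterior fits these labels.* Describe a function on the four points by its values at $e_1$ and $2e_1$ and its two difference quotients. The labels give a vector of size $O(1/\varrho)$. As $\varrho\to0$, a neuron gives the vector

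$$(\sigma(u),\ \sigma(2u),\ u\sigma'(u),\ u\sigma'(2u)),$$

locally uniformly in $u$. These four functions are linearly independent, so four values of $u$ give a basis of $\mathbb R^4$.

With prior probability at least $e^{-Cmd}$, four specified groups of $m$ neurons lie in small fixed intervals around these values. Readouts that are constant on each group then interpolate the labels, with $|v|^2\le CN/(m\varrho^2)=Cmd$. Also $\det(1+\beta_sK)\le(1+\beta_sP_s)^4$. By (6), the source partition function is at least $e^{-Cmd}$.

The source posterior thus has density at most $e^{Cmd}$. With probability tending to one, it also satisfies $|\bar v|^2+\beta_s|y-\Phi\bar v|^2\le Cmd$. Since $md\ll P_s$, all four labels are fitted to within $o(1)$.

*Fitting requires many specialized neurons.* The two difference quotients of the fitted function differ by at least $3/\varrho$. For one neuron, this difference is

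$$\int_0^1u\big[\sigma'((1+s\varrho)u)-\sigma'((2+s\varrho)u)\big]ds=O(\vartheta(u)).$$

Cauchy–Schwarz gives $\sum_k\vartheta(u_k)^2\ge cN/(\varrho^2md)=cm$.

For fixed $\eta\in(0,1)$, the function $(\sum_k\min(|u_k|,\eta)^6)^{1/2}$ is $3\eta^2$-Lipschitz. Its prior mean square is $O(N/d^3)=o(m)$. Gaussian concentration and the density bound show that its square is at most $C\eta^4m+o(m)$, with posterior probability tending to one. Taking $\eta$ small, at least $cm$ neurons have $|u_k|>\eta$.

The other coordinates of the neurons retain their prior law and are independent of the $u_k$. With probability tending to one, at least half of the selected neurons therefore have $s_k\le2$. Let $f$ be the average of $-\operatorname{sign}(u_k)\sigma(w_k\cdot x)$ over these. Then $|f|\le1$, and (9) gives $\langle f,H_3\rangle\ge c_1>0$. The function $c_1f$ has test error at most $1-c_1^2$. Its readout $v_1$ satisfies $|v_1|^2\le CN/m=o(P_t)$.

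*The target can use them.* We apply the leave-one-out argument for ridge regression [19] to $P_t+1$ target examples. The training residual is $T\bar t_i$, and the leave-one-out residual is $\bar t_i/[(T+K)^{-1}]_{ii}$. Since $K_{ii}\le1$, the latter is at most $1+\beta_t$ times the former in absolute value. Exchangeability, and comparison with $v_1$ in (6), bound the expected test error by

$$(1+\beta_t)^2\Big(1-c_1^2+\frac{T|v_1|^2}{P_t+1}\Big).\qquad∎$$

## D Transfer learning in one-hidden-layer networks: proof of Theorem 3

We analyze a general learning stage and apply the result twice. Let $\hat W$ have as rows the unit vectors along the last $d-r$ coordinates of the neurons. A subscript $A$ selects the rows in $A$. Put

$$\iota(W)=m^{-1}\max_{|A|\le m\log d}\|\hat W_A\|^2 .$$

Assume that $W^0$ is independent of the current data and satisfies three conditions.

- **(H1)** Outside an event of vanishing probability, its law has density at most $e^{Cn}$ with respect to the prior.
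- **(H2)** Its states converge, in the sense of Theorem 3(a), to a finite measure $M$ whose support is compact and excludes $\theta_*$.
- **(H3)** $\iota(W^0)\to0$ in probability.

We prove the conclusions of Theorem 3(b) with $M$ in place of $M_s$. Write $F_0=\frac\alpha2\log(\tau/T)$.

Decompose a row of $W'$ in (1) into three parts: its first $r$ coordinates $\zeta_k$, its component $p_k$ along $\hat w_k^0$, and a remainder $q_ke_k$ with $|e_k|=1$. Then $\theta_k=\theta_k^0\circ\omega_k$, where $\omega_k=(\zeta_k,p_k,q_k)$. Given $W^0$, the $\omega_k$ are i.i.d. Their explicit Gaussian and chi-squared densities give a large deviation principle with speed $d$ and rate $I$.

The $e_k$ are independent of the moves and of each other. They are uniform on spheres of dimension $d-O(1)$. A net argument gives

$$\mathbb P(\|e_A\|^2>\varepsilon m)\le9^dC^{|A|}e^{-c\varepsilon md}.$$

Since $m\log^2d+d=o(n)$, a union bound yields

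$$\mathbb P(\iota(e)>\varepsilon)\le e^{-c\varepsilon n}.\tag{10}$$

Each $\hat w_k$ is a combination of $\hat w^0_k$ and $e_k$ with coefficients at most one in absolute value. So $\iota(W)^{1/2}\le\iota(W^0)^{1/2}+\iota(e)^{1/2}$. The same estimate shows that a prior sample satisfies (H1)–(H3), with $M=0$.

### D.1 The variational problem

The map $\theta\mapsto\psi_\theta$ is Lipschitz into $L^2$. Taylor expansion and $h\perp z$ give

$$|\langle h,\psi_\theta\rangle|\le C\|h\|\min(1,|u|^3),\qquad s\,|\langle h,\psi_\theta\rangle|\le C\|h\|\,|u|.\tag{11}$$

A *plan* is a measure

$$\Pi=\sum_{j=1}^{j_0}(\pi_jM+\nu_j\delta_{\theta_*})\otimes\delta_{\omega_j},$$

where $\nu_j\ge0$ and the $\pi_j$ form a continuous partition of unity. Under $\Pi$, write $\psi$ for $\psi_{\theta\circ\omega}$. Put

$$\mathcal L(\Pi,h)=\langle h,y\rangle-\frac\tau{2\alpha}\|h\|^2+\int\Big(I-\tfrac12\langle h,\psi\rangle^2\Big)d\Pi .$$

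The infimum over plans is the objective in (3) when $\Lambda_h(\theta_*)=0$, and is $-\infty$ otherwise. All maximizers in $h$ lie in the weakly compact ball $\|h\|\le2\alpha\|y\|/\tau$. The minimax theorem gives

$$F(M)=\inf_\Pi\max_h\mathcal L(\Pi,h).\tag{12}$$

The maximizer $h=h_\Pi$ satisfies, for some $\ell_*\in\mathbb R^r$,

$$y=\frac\tau\alpha h+\int\langle h,\psi\rangle\psi\,d\Pi+\ell_*\cdot z,\qquad\max_h\mathcal L=\tfrac12\langle h,y\rangle+\int I\,d\Pi.\tag{13}$$

Along a minimizing sequence of plans, strong concavity gives $h_\Pi\to h_M$, and $\int I\,d\Pi$ stays bounded. For moves starting at $\theta_*$, (11) gives $|\langle h,\psi\rangle|\le CI$. Hence $\int|\langle h,\psi\rangle|d\Pi$ and $\ell_*$ stay bounded. By (13), both $h_\Pi$ and $h_M$ are polynomially bounded.

### D.2 Estimates that survive reweighting

Fix a finite-dimensional space of polynomially bounded functions in $\mathcal H$. Let $\mathcal V$ be its sum with the linear functions of $x$. For $g\in\mathcal V$, let $g_i$ be its value on example $i$, and put

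$$\xi_g(w)=\sum_ig_i\chi(w\cdot x_i)-P\,\mathbb E[g\,\chi(w\cdot x)].$$

Set $\eta=\log d/\sqrt d$. By (2), the quantities $d/n$, $n/N$ and $n\eta^3$ are all at most $d^{-c}$.

**Lemma 5.** *Fix $R>0$. With probability tending to one over the data, there is a set $G$ of weights that has probability at least $1-e^{-Rn}$ under i.i.d. rows $\mathcal N(0,\bar s^2I/d)$. The following hold uniformly on $G$.*

*(i) There is a set $B$, depending only on $W$, with $|B|\le n/\log d$. For distinct $k,l\notin B$, each of $|u_k|$, $\big||w_k|-\bar s\big|$ and $|w_k\cdot w_l|$ is at most $\eta$. Moreover $cN/d\preceq W^\top W\preceq CN/d$, and $\|W_A\|^2\le Cm$ whenever $|A|\le2n/\log d$.*

*(ii) Uniformly over unit $g,g'\in\mathcal V$,*

$$\frac1N\sum_k\xi_g(w_k)\xi_{g'}(w_k)=\kappa P\langle g,g'\rangle+o(n),\qquad\frac1N\sum_{k\in B}\xi_g(w_k)^2=o(n).$$

*(iii) $\frac12\log\det(1+\beta K)=nF_0+o(n)$.*

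*Proof.* (i) A given neuron or pair violates one of the inequalities with probability at most $Ce^{-c\log^2d}$. The probability of $j$ disjoint violations is therefore at most $(CN^2e^{-c\log^2d})^j$. Take $B$ to be the union of a maximal disjoint family of violations, and $j=\lfloor n/(2\log d)\rfloor$. The norm bounds follow from Gaussian singular value estimates, with a union bound over the $e^{O(n)}$ sets $A$.

(ii) We first record a consequence of the Hermite expansion. Let $Y,Y'$ be centered and jointly Gaussian, with standard deviations $\bar s+O(\eta)$ and correlation $O(\eta)$. The function $\chi$ is odd, and its first Hermite coefficient at these scales is $O(\eta)$. Hence

$$\mathbb E\chi(Y)^2=\kappa+O(\eta),\qquad\mathbb E\chi(Y)\chi(Y')=O(\eta^3).\tag{14}$$

For typical inputs, (14) and $P\eta^3\to0$ show that the matrix $\mathbb E_w[\chi(w\cdot x_i)\chi(w\cdot x_j)]$ equals $\kappa I+o(1)$ in operator norm. This is the familiar self-induced ridge [20].

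The centering term in $\xi_g$ has mean square $O(P^2/d^2)=o(P)$ over $w$. For the part of $g$ in $\mathcal H$, this follows from (11). For the linear part, use $\mathbb E_x[(\ell\cdot x)\chi(w\cdot x)]=(\mathbb E_x\sigma'(w\cdot x)-\mu)\,\ell\cdot w$. Since $d\ll P$, empirical inner products on $\mathcal V$ converge uniformly. Thus $\mathbb E_w\xi_g^2=\kappa P+o(P)$, uniformly over unit $g$.

Next, with probability tending to one,

$$\sup_{\|g\|=1,\ |w|\le d}|\nabla\xi_g(w)|\le D\sqrt{Pd},\qquad D=(\log d)^C.\tag{15}$$

To see this, truncate $z$ and the noise at $\log d$, which has a superpolynomially small effect. A directional derivative is then a centered sum of $P$ independent terms, each of sub-exponential norm at most $(\log d)^C$. Apply Bernstein's inequality on a net of $g$, $w$ and the direction, with mesh $d^{-10}$ and size $e^{O(d\log d)}$. Boundedness of $\sigma''$ controls the discretization.

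Extend $\xi_g$ outside the ball $|w|\le d$ by radial projection. This changes its second moment negligibly, and by (i) it does not affect $G$. In standard Gaussian coordinates, $(\sum_{k\in A}\xi_g(w_k)^2)^{1/2}$ is then $CD\sqrt P$-Lipschitz. It lies within $CD\sqrt{Pn}=o(\sqrt{PN})$ of $(|A|\,\mathbb E\xi_g^2)^{1/2}$, except with probability $e^{-R'n}$, where $R'$ can be taken as large as we wish.

Take a union bound over a net of $g$, over the full set of neurons, and over all $|A|\le n/\log d$. Polarization finishes (ii).

(iii) In standard Gaussian coordinates, the squared gradient of the log-determinant is at most

$$\frac{C\|X\|^2}{Nd}\operatorname{tr}\big[K(T+K)^{-2}\big]\le\frac{CP^2}{Nd}=O(1).$$

It therefore concentrates at speed $n^2$, and it suffices to find its typical value. Let $K^\chi$ be the kernel matrix built from $\chi$. Then $\mathbb E\|K^\chi-\kappa I\|_F^2\le CP^2/N+o(P)=o(P)$. The difference $K-K^\chi$ has rank at most $2d$, and both matrices typically have polynomial norm. By interlacing, their log-determinants differ by $O(d\log d)=o(n)$. ∎

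Define $J:\mathbb R^N\to L^2$ by $Jv=N^{-1/2}\sum_kv_k\chi(w_k\cdot x)$. On $B$, use Poincaré and oddness. Off $B$, use (14) and the row-sum bound on the Gram matrix. This gives, on $G$,

$$\|J\|^2\le C/n,\qquad\|J_{B^c}\|^2\le C(N^{-1}+\eta^3)\le d^{-c}/n.\tag{16}$$

For fixed $h\in\mathcal H$, write $h_k=\langle h,\psi_{\theta_k}\rangle$. By (11) and (i),

$$\sum_{k\notin B}h_k^2=o(m),\qquad\sum_{k\in B}|u_k|^2\le Cm.\tag{17}$$

By (H1) and (7), the posterior law of $W$ has density at most $e^{Cn}$ relative to the Gaussian law in the lemma, outside an event of vanishing probability. For large $R$, it therefore gives $G$ probability tending to one.

### D.3 Upper bound on the partition function

Take $h=h_M$ and include it in $\mathcal V$. Let $\ell_0$ be the least-squares coefficient of its training values on $X$. Since $h\perp x$, we have $|\ell_0|=O_{\mathbb P}(\sqrt{d/P})$. Let $t$ be the vector of training values of $g=(n/P)(h-\ell_0\cdot x)$. Then

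$$X^\top t=0,\qquad|t|^2=n\|h\|^2/\alpha+o(n),\qquad t\cdot y=n\langle h,y\rangle+o(n).$$

By (16), $nJ^*(\ell_0\cdot x)=o(\sqrt n)$. Consequently

$$\Phi^\top t=N^{-1/2}\big(\xi_g(w_k)+nh_k\big)_k+o(\sqrt n).\tag{18}$$

The first vector in (18) is negligible on $B$, and the second is negligible off $B$. Hence $t^\top Kt=\kappa|t|^2+d\sum_kh_k^2+o(n)$.

Completing the square gives

$$y^\top(T+K)^{-1}y=2t\cdot y-t^\top(T+K)t+2\Delta,\qquad2\Delta=T|t-\bar t|^2+|\Phi^\top t-\bar v|^2 .$$

Put $U(\theta)=\frac12\langle h,\psi_\theta\rangle^2$ and $U_\varepsilon=(U-\varepsilon)_+$. By (11), $\min(U,\varepsilon)\le C\varepsilon^{2/3}|u|^2$. Use this bound on $B$, together with (17). On $G$ we obtain

$$\log Z(W)\le-n\Big(F_0+F(M)+\int\Lambda_h\,dM\Big)+d\sum_kU_\varepsilon(\theta_k)-\Delta+C\varepsilon^{2/3}n+o(n).\tag{19}$$

By Laplace's method, $d^{-1}\log\mathbb E\,e^{dU(\theta\circ\omega)}\to\Lambda_h(\theta)$. The convergence is locally uniform in $\theta$, because $U$ is bounded and Lipschitz.

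Since $\Lambda_h(\theta_*)=0$, all $\theta$ in a small neighborhood of $\theta_*$ satisfy

$$\mathbb E\,e^{dU_\varepsilon(\theta\circ\omega)}\le1+e^{-d\varepsilon}\,\mathbb E\,e^{dU(\theta\circ\omega)}\le1+e^{-d\varepsilon/2}.$$

These neurons contribute a total factor $1+o(1)$. Applying (H2) to the others gives

$$\mathbb E\Big[e^{d\sum_kU_\varepsilon(\theta_k)}\Bigm|W^0\Big]\le\exp\Big(n\int\Lambda_h\,dM+o_{\mathbb P}(n)\Big).\tag{20}$$

Letting $\varepsilon\to0$ yields $\log\mathcal Z\le-n(F_0+F(M))+o_{\mathbb P}(n)$.

### D.4 Lower bound on the partition function

Fix a plan $\Pi$. In this subsection $h=h_\Pi$, and $t$ is the vector of training values of $(n/P)h$.

By (H2), we can choose a set $A$ of $O(m)$ neurons and indices $j(k)$, as functions of $W^0$, such that

$$m^{-1}\sum_{k\in A}\delta_{(\theta_k^0,\omega_{j(k)})}\to\Pi .$$

Indeed, split the neurons near $\operatorname{supp}M$ in the proportions $\pi_j$, and add $\lfloor\nu_jm\rfloor$ neurons near $\theta_*$ for each $j$.

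Condition on every $\omega_k$, $k\in A$, lying in a sufficiently slowly shrinking neighborhood of $\omega_{j(k)}$. This event has probability $\exp(-n\int I\,d\Pi+o(n))$. Under the conditioned prior, $W$ is independent of the data. With probability tending to one it lies in $G$, for large $R$, and $\iota(W)\to0$ by (10). We construct a readout for (6).

*Readouts on $A$.* Set $v_k=\sqrt N\,h_k/m$. Their squared norm is $n\int\langle h,\psi\rangle^2d\Pi+o(n)$. Poincaré in the last $d-r$ input coordinates gives

$$\Big\|\frac1m\sum_{k\in A}h_k\big(\sigma(w_k\cdot x)-\psi_{\theta_k}\big)\Big\|^2\le\frac C{m^2}\|\hat W_A\|^2\sum_{k\in A}h_k^2s_k^2\le C\iota(W).\tag{21}$$

Their output therefore converges in $L^2$ to $\int\langle h,\psi\rangle\psi\,d\Pi$. By independence, it also converges in mean square on the training set.

*Readouts on $S=(A\cup B)^c$.* Let $\Psi$ be the $P\times|S|$ matrix with entries $\chi(w_k\cdot x_i)/\sqrt N$. Let

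$$k(x,x')=\chi(W_Sx)\cdot\chi(W_Sx')/N.$$

By (16), this kernel has operator norm $\lambda_S\le d^{-c}/n$. The function $k(x,x)^{1/2}$ is $C/\sqrt d$-Lipschitz, with mean square $\kappa+o(1)$. So $k(x_i,x_i)\to\kappa$ uniformly in $i$, in probability.

Separating the mean and the variance of the off-diagonal terms gives

$$\mathbb E\Big(\sum_{j\ne i}k(x_i,x_j)t_j\Big)^2\le CP^2\lambda_S^2+CP\lambda_S\,\mathbb E[h^2k(x,x)]=o(1).$$

Thus $\Psi\Psi^\top t=\kappa t+o_{\mathbb P}(\sqrt n)$. The readout $\Psi^\top t$ has squared norm $\kappa|t|^2+o_{\mathbb P}(n)$. Its output is $\Psi\Psi^\top t+X\ell_1$, where

$$\ell_1=\mu\sum_it_i\,\mathbf e(x_i),\qquad\mathbf e(x)=W_S^\top\chi(W_Sx)/N .$$

We have $|\mathbb E[h\mathbf e]|^2\le C\lambda_S/d$ and $\mathbb E|\mathbf e|^2\le\lambda_S\|W_S\|_F^2/N\le C\lambda_S$. Truncate $h$ as in (15). Then

$$d\,\mathbb E|\ell_1|^2\le C(P^2\lambda_S+DdP\lambda_S)+o(1)\le nd^{-c}.$$

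To correct the linear part, regard $\ell_*$ as a vector in $\mathbb R^d$ and add the readout

$$v'=\frac{\sqrt N}\mu W_S(W_S^\top W_S)^{-1}(\ell_*-\ell_1).$$

By Lemma 5(i) and $m=o(N/d)$, we have $W_S^\top W_S\succeq cN/d$. Hence $|v'|^2=O_{\mathbb P}(nd^{-c})$. Matrix Chernoff, applied to the rows of $\Psi$ truncated at bounded norm, gives $\|\Psi\|^2=O_{\mathbb P}(\log N)$. The output of $v'$ is therefore $X(\ell_*-\ell_1)+o_{\mathbb P}(\sqrt n)$.

*Total cost.* Set the remaining readouts to zero. By (13), the training residual is $Tt+o_{\mathbb P}(\sqrt n)$. So

$$|v|^2+\beta|y-\Phi v|^2=n\int\langle h,\psi\rangle^2d\Pi+\tau|t|^2+o_{\mathbb P}(n)=n\langle h,y\rangle+o_{\mathbb P}(n).$$

Combining this with Lemma 5(iii) and the probability of the conditioning event gives

$$\log\mathcal Z\ge-n\big(F_0+\max_h\mathcal L(\Pi,h)\big)+o_{\mathbb P}(n).$$

By (12), this matches the upper bound. Convergence in mean follows from (7) and uniform integrability.

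### D.5 The predictor

Return to the $h$ and $t$ of D.3. Divide (19) by the partition function just computed, use (20), and take $\varepsilon$ small. This shows that $\Delta=o_{\mathbb P}(n)$ under the posterior.

The weight $e^{d\sum U_\varepsilon}$ does not involve the directions $e_k$. So (10) and the same argument give $\iota(W)\to0$ under the posterior.

In particular, $\bar v$ is given by (18) up to $o_{\mathbb P}(\sqrt n)$. Write $\bar f_W=\ell\cdot x+J\bar v$. Lemma 5(ii), (16) and (17) give

$$J\bar v=m^{-1}\sum_{k\in B}h_k\chi(w_k\cdot x)+o_{\mathbb P}(1)\quad\text{in }L^2.$$

The terms with $|u_k|\le\varepsilon$ have total norm $O(\varepsilon^2)$, by (11), (16) and (17). There are at most $Cm/\varepsilon^2$ other terms. Estimate (21) applies to them, because $\sum_Bh_k^2s_k^2\le Cm$. Therefore

$$\bar f_W=(\text{linear})+m^{-1}\sum_{|u_k|>\varepsilon}h_k\psi_{\theta_k}+O(\varepsilon^2)+o_{\mathbb P}(1).\tag{22}$$

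The family $\{\psi_\theta\}$ is relatively compact in $L^2$, and $m^{-1}\sum_B|h_k|\le C$. So the sum in (22) lies in a fixed compact set.

To identify the limit, take a unit $g'\in\mathcal V$. By the definition of $\xi_{g'}$,

$$\sum_ig'_i\bar f_W(x_i)=\sum_ig'_i\,\ell\cdot x_i+P\langle g',J\bar v\rangle+N^{-1/2}\sum_k\xi_{g'}(w_k)\bar v_k .$$

The last term is $\kappa\sum_ig'_it_i+o_{\mathbb P}(n)$, by (18) and Lemma 5(ii). The left side is $\sum_ig'_i(y_i-Tt_i)+o_{\mathbb P}(n)$. Hence, uniformly in $g'$,

$$\langle g',\bar f_W\rangle=\langle g',y-\tau h/\alpha\rangle+o_{\mathbb P}(1+|\ell|).$$

Taking $g'$ proportional to $\ell\cdot x$ shows that $\ell$ is bounded. The linear component of $\bar f_W$ thus converges in norm to that of $f_M$.

We may enlarge $\mathcal V$ by any finite collection of polynomially bounded elements of $\mathcal H$, and these are dense in $\mathcal H$. Together with the compactness in (22), this proves $\|\bar f_W-f_M\|\to0$ in probability.

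### D.6 The inherited measure

Apply the preceding results to the source stage, with $(a,b)=(0,1)$ and $M=0$. By (11), the set $\mathcal C$ is compact and avoids $u=0$.

Let $\varphi$ be continuous with values in $[0,1]$. Suppose that it vanishes near $\mathcal C\cup\{\theta_*\}$ and equals one outside a slightly larger neighborhood. The function $I_0-U$ has compact sublevel sets and vanishes only on $\mathcal C\cup\{\theta_*\}$. Hence $U+\varepsilon'\varphi\le I_0$ for some $\varepsilon'>0$.

Estimate (20) therefore still holds with $U_\varepsilon$ replaced by

$$(U+\varepsilon'\varphi-\varepsilon)_+\ge U_\varepsilon+(\varepsilon'-\varepsilon)\mathbf 1_{\{\varphi=1\}}.$$

Letting $\varepsilon\to0$ in (19), we find that only $o_{\mathbb P}(m)$ neurons have $\varphi=1$. By (17), only $O(m)$ neurons lie near $\mathcal C$.

The empirical measures are thus tight away from $\theta_*$, and every subsequential limit in law is supported on $\mathcal C$. Such a limit is symmetric, because the posterior is invariant under independent sign changes of the neurons. By (22), it satisfies (4). This proves existence.

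For uniqueness, put $\mathbf c(\theta)=u/\sqrt{1+2s^2}$. A contact point must minimize $I_0$ among states with the same $\mathbf c$. That minimizer is unique, with $s^2=(1+2|\mathbf c|^2)^{-1}$. So $\mathbf c$ is injective on $\mathcal C$.

Take the difference of two symmetric solutions of (4). Weight it by $\langle h_s,\psi_\theta\rangle$, which is odd in $u$ and does not vanish on $\mathcal C$, and push it forward by $\mathbf c$. The result is an odd signed measure $\nu$, compactly supported away from zero, for which $\int\operatorname{erf}(\mathbf c\cdot z)\,d\nu$ is linear in $z$.

All odd Taylor coefficients of erf are non-zero, so the odd moments of $\nu$ of degree at least three vanish. Its even moments vanish by symmetry. Hence all moments of $|\mathbf c|^2\nu$ vanish, and $\nu=0$. This proves part (a).

The source posterior satisfies (H1) by (7), (H2) by part (a), and (H3) by D.5. Applying D.1–D.5 to the target proves part (b). ∎

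## E Proof of Corollary 4

**Part (a).** The unconstrained maximizer is feasible, so $f_s$ is linear. Uniqueness in (4) gives $M_s=0$.

**Part (b).** Now $f_s$ is not linear, so $M_s\ne0$. Take $r=1$. By (9), $\langle H_5,\psi_\theta\rangle\ne0$ on the support of $M_s$. Hence (5) is strictly below $1$, which is the error from scratch.

For the remaining parts, take $r=2$. Given $\theta=(u_1,u_2,s)$, put $\theta'=(0,u_2,\sqrt{s^2+u_1^2})$. Then

$$\mathbb E[\psi_\theta\mid z_2]=\psi_{\theta'},\qquad I_0(\theta)-I_0(\theta')=\tfrac12\log(1+u_1^2/s^2).\tag{23}$$

Conditional expectation given $z_2$ therefore preserves $\mathcal K$. It follows that the projection on $\mathcal K$ of a function of $z_2$ is again a function of $z_2$, and that its contact points have $u_1=0$. The same holds with the coordinates exchanged.

**Part (c).** The measure $M_s$ is supported on $u_2=0$, so $K_sH_3(z_2)=0$. The frozen error is $1$, while the error from scratch is smaller.

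**Part (d).** Choose $\alpha_t>\alpha_c(H_3)$. Choose $\alpha_s=\alpha_0/A$, with $\alpha_0$ above the source threshold for $H_3$. Then $h_s$ does not depend on $A$. Hence $M_s=AM_1$, where $M_1\ne0$ is supported on $u_2=0$.

Write $\alpha_ty_t/\tau=g_1+g_2$, where $g_j$ depends on $z_j$. At $\gamma=0$, let $h^{(2)}$ be the projection of $g_2$ on $\mathcal K$, and let $E_2=\|\tau h^{(2)}/\alpha_t\|^2<1$.

*The endpoints.* For small $\epsilon$, we claim that $h^{(2)}+g_1\in\mathcal K$. The constraint holds automatically where $I_0$ is large. On the remaining compact set, (23) provides slack $cu_1^2$, whereas $\langle g_1,\psi_\theta\rangle=O(\epsilon|u_1|^3)$. This proves the claim.

Thus $h^{(2)}+g_1$ is the projection of $g_1+g_2$, and the error at $\gamma=0$ is $E_2+\epsilon^2$. Take $\epsilon$ small enough that this is below $1$. By (5), the error at $\gamma=\infty$ is at least $1$. Both statements hold for every $A$.

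*An intermediate coupling.* Let $\gamma\to0$ with $A=\gamma^{-7}$, and call the maximizer $h^\gamma$. Note that $\tau$ converges to its value at $\gamma=0$.

Fix $\varepsilon>0$. For small $\gamma$, the function $(1-\varepsilon)h^{(2)}$ has $\Lambda=0$ on $\operatorname{supp}M_1\cup\{\theta_*\}$. For moves with small $|\zeta_2|$ or large $I$, this follows from (11). On the remaining compact set of moves, $I$ is bounded below, and the claim follows from uniform convergence to the case $\gamma=0$.

Comparing $h^\gamma$ with this function in (3) gives

$$\limsup_{\gamma\to0}\|h^\gamma-g_1-g_2\|\le\|h^{(2)}-g_1-g_2\|,\qquad A\int\Lambda_{h^\gamma}\,dM_1=O(1).$$

On $\operatorname{supp}M_1$, the free move $\omega=(0,0,1)$ and Taylor expansion give

$$\Lambda_{h^\gamma}\ge c\gamma^6\big(\langle h^\gamma,H_3(z_1)\rangle+O(\gamma^2)\big)^2 .$$

Hence $\langle h^\gamma,g_1\rangle\to0$. Every weak limit point of $h^\gamma$ lies in $\mathcal K$, is orthogonal to $g_1$, and is at least as close to $g_2$ as $h^{(2)}$ is. It therefore equals $h^{(2)}$. The bound on the limsup makes the convergence strong.

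The test error thus tends to $E_2$. For small $\gamma$ and the corresponding $A$, it is strictly below the errors at both endpoints. ∎
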